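# A SHORT PROOF OF THE LEARNING RATE FOR CLASSIFICATION WITH POLYNOMIAL KERNELS AND $l^1$-COEFFICIENT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Chen and Yang obtained a learning rate for classifiers built from polynomial kernels and an $l^1$-penalty on the coefficients. This note gives a short proof of their theorem. The penalty is bounded by one Lagrange interpolation at sample points, and the sample error by one summation by parts against a reflected random walk. No norming sets, covering numbers or variance estimates are needed. With the original choice of parameters, the argument gives the rate $m^{-s/(1+2\tau)}$, which is never slower than the original rate and is sometimes faster.

*Mathematics Subject Classification*: 68T05, 62H30, 41A10.

*Key words and phrases*: Classification, Coefficient regularization, Polynomial kernels, Lagrange interpolation, Learning rates.

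## 1. INTRODUCTION

Let $X=[0,1]$, $Y=\{-1,1\}$, and let $\rho$ be a probability measure on $Z=X\times Y$ with marginal $\rho_X$ on $X$. A classifier $\mathcal C:X\to Y$ is judged by its misclassification error $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\ne y\}$. This error is smallest for the Bayes rule $f_c=\operatorname{sgn}(f_\rho)$, where $f_\rho(x)=\mathrm E(y\mid x)$ and $\operatorname{sgn}(0)=1$. The classifiers studied below are signs of polynomials fitted to data with a convex loss.

**Definition 1.1.** A *classifying loss* is a convex function $V:\mathbb R\to[0,\infty)$ whose smallest zero is $1$ and which has a negative derivative at $0$.

Fix such a loss, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. The generalization error and the empirical error of $f:X\to\mathbb R$ are

$$\mathcal E(f)=\int_Z V(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m V(y_if(x_i)).$$

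For an integer $d\ge1$, put $K_u(x)=(1+ux)^d$. The span $\mathcal H_{K,\mathbf z}$ of $K_{x_1},\dots,K_{x_m}$ lies in the space $\mathcal P^d$ of polynomials of degree at most $d$. It carries the penalty

$$\Omega_{\mathbf z}(f)=\inf\Big\{\sum_{i=1}^m|a_i| : f=\sum_{i=1}^m a_iK_{x_i}\Big\}.$$

Given $\lambda>0$, the algorithm returns $\operatorname{sgn}(f_{\mathbf z,\lambda})$, where $f_{\mathbf z,\lambda}$ is any solution of

$$\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.1}$$

Zhou and Jetter [14] analyzed polynomial kernel classifiers with a Hilbert space penalty, and Wu and Zhou [11] developed an error decomposition for hypothesis spaces that depend on the sample. For scheme (1.1), Tong, Chen and Yang [9, Theorem 4.1] proved that the excess generalization error, after truncation of $f_{\mathbf z,\lambda}$ to $[-1,1]$, is of order $m^{-\gamma}$ with

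$$\gamma=\min\Big\{\frac{2\tau-1}{(2-\alpha)(1+2\tau)},\ \frac{s}{1+2\tau}\Big\}.\tag{1.2}$$

Here $s\in(0,1]$ measures smoothness, $\tau\ge1$ controls the mass of short intervals, and $\alpha\in[0,1]$ comes from a variance condition. Their proof expands a Bernstein-Kantorovich polynomial in kernels centered on a grid. It then moves the centers to the sample by means of norming sets and Markov's inequality. The sample error is split in two and treated with Bernstein's inequality, a uniform ratio inequality, and covering numbers of a ball of radius $V(0)/\lambda$.

The proof below keeps the comparison polynomial of [9] and the classical estimate of its approximation error. It replaces the other two parts.

First, the interpolation behind [9, Theorem 2.1] can be carried out directly at $d+1$ well separated sample points, so no centers have to be moved.

Second, a polynomial of degree $d$ has at most $d$ monotone pieces. This fact alone gives a sample error of order $\sqrt{d/m}$, which for the degree used in [9] is dominated by the approximation bound $d^{-s}$. The variance condition and the first entry of (1.2) therefore disappear.

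Apart from the approximation estimate, the only results quoted are the symmetrization and bounded differences inequalities.

Several of these ideas have precedents. Lin, Sun, Xu and Zeng [4] and Zeng, Wu, Lin and Zhou [12] observed, for other polynomial kernel schemes, that the degree controls the sample error without help from the penalty. The order $\sqrt{d/m}$ is itself known from Vapnik-Chervonenkis theory and chaining (see [10]), and learning under a bound on the variation was studied by Long [6]. Lemma 3.1 reaches this order in a few lines. It uses a discrete, stationary form of the splitting of a path into a bounded part and a part of small variation. That splitting was studied by Łochowski [5] and linked to two-sided reflection by Miłoś [8].

## 2. ERROR DECOMPOSITION

Let $\pi(u)=\max\{-1,\min\{1,u\}\}$, and write $\pi(f)=\pi\circ f$ for the projection used in [1, 2]. Since $V$ is convex and nonnegative with $V(1)=0$, it is nonincreasing on $(-\infty,1]$. Thus $V\circ\pi$ is nonincreasing, takes values in $[0,V(-1)]$, and satisfies $V\circ\pi\le V$. As $y\pi(u)=\pi(yu)$ for $y\in Y$, it follows that

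$$\mathcal E(\pi(f))\le\mathcal E(f),\qquad \mathcal E_{\mathbf z}(\pi(f))\le\mathcal E_{\mathbf z}(f).\tag{2.1}$$

As in [9], $f_\rho^V$ denotes a minimizer of $\mathcal E$ over all measurable functions, chosen with values in $[-1,1]$.

**Definition 2.1.** Put $p_{d,k}(x)=\binom dk x^k(1-x)^{d-k}$. The *Bernstein-Kantorovich polynomial* of an integrable function $f$ is

$$B_d(f)=\sum_{k=0}^d b_k\,p_{d,k},\qquad b_k=(d+1)\int_{k/(d+1)}^{(k+1)/(d+1)}f(u)\,du.$$

Throughout, $q=B_d(f_\rho^V)$. Its coefficients satisfy $|b_k|\le1$. The $p_{d,k}$ are nonnegative on $X$ and sum to $1$, so $\pi(q)=q$ on $X$.

**Lemma 2.1.** *Suppose that for each $j=0,\dots,d$ there is a point $u_j\in\{x_1,\dots,x_m\}$ with $|u_j-j/d|<1/(4d)$. Then $q\in\mathcal H_{K,\mathbf z}$ and $\Omega_{\mathbf z}(q)\le(12e)^d$.*

*Proof.* The nodes $v_j=1+u_j$ lie in $[1,2]$ and satisfy $|v_i-v_j|\ge|i-j|/(2d)$. Write their Lagrange polynomials as

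$$\ell_j(v)=\prod_{i\ne j}\frac{v-v_i}{v_j-v_i}=\sum_{k=0}^d c_{jk}v^k.$$

Interpolating the polynomial $v\mapsto(1-x+vx)^d$ at these nodes gives

$$\sum_{k=0}^d v^kp_{d,k}(x)=(1-x+vx)^d=\sum_{j=0}^d\ell_j(v)K_{u_j}(x).$$

Comparing coefficients of $v^k$, we get $p_{d,k}=\sum_jc_{jk}K_{u_j}$, so $q\in\mathcal H_{K,\mathbf z}$. The absolute values of the coefficients of $\prod_{i\ne j}(v-v_i)$ sum to $\prod_{i\ne j}(1+v_i)\le3^d$. Since $|b_k|\le1$ and $d^d/d!\le e^d$,

$$\Omega_{\mathbf z}(q)\le\sum_{j,k}|c_{jk}|\le\sum_{j=0}^d\frac{3^d(2d)^d}{j!\,(d-j)!}=\frac{(12d)^d}{d!}\le(12e)^d.\qquad\blacksquare$$

The next condition makes the hypothesis of Lemma 2.1 likely.

**Definition 2.2.** Let $\tau\ge1$. The measure $\rho_X$ satisfies *condition $L_\tau$* if there is $c_\tau>0$ such that $\rho_X\{u\in X:|u-x|<r\}\ge c_\tau r^\tau$ for all $x\in X$ and $0<r\le1$.

The sample error will be measured by the single quantity

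$$\mathcal S_{\mathbf z}=\sup_{p\in\mathcal P^d}\big|\mathcal E(\pi(p))-\mathcal E_{\mathbf z}(\pi(p))\big|.$$

By continuity, the supremum may be restricted to polynomials with rational coefficients.

**Theorem 2.1.** *Under condition $L_\tau$, with confidence $1-(d+1)\exp\{-c_\tau m/(4d)^\tau\}$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho^V)\le\big[\mathcal E(q)-\mathcal E(f_\rho^V)\big]+\lambda(12e)^d+2\mathcal S_{\mathbf z}.\tag{2.2}$$

*Proof.* Each of the $d+1$ intervals in Lemma 2.1 has mass at least $c_\tau(4d)^{-\tau}$, so the sample misses it with probability at most $\exp\{-c_\tau m/(4d)^\tau\}$. If none is missed, then (2.1), (1.1) and Lemma 2.1 give

$$\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(q)+\lambda(12e)^d.$$

Since $q=\pi(q)$, replacing $\mathcal E_{\mathbf z}$ by $\mathcal E$ at the two ends costs at most $2\mathcal S_{\mathbf z}$. $\blacksquare$

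## 3. ERROR ANALYSIS

It remains to bound the first and last terms on the right of (2.2).

### 3.1. Estimating $\mathcal E(q)-\mathcal E(f_\rho^V)$

This step is the same as in [9]. Here $L^1$ refers to Lebesgue measure on $X$.

**Definition 3.1.** The *distortion* $\mathcal D_{\rho_X}$ is the least constant, possibly infinite, such that $\int_X|f|\,d\rho_X\le\mathcal D_{\rho_X}\|f\|_{L^1}$ for all $f\in L^1$. With $\varphi(x)=\sqrt{x(1-x)}$, the *modulus of smoothness* of $f\in L^1$ is

$$\omega_\varphi^2(f,r)=\sup_{0<h\le r}\int\big|f(x-h\varphi(x))-2f(x)+f(x+h\varphi(x))\big|\,dx,$$

where the integral is over those $x\in X$ for which $x\pm h\varphi(x)\in X$.

The direct theorem of Ditzian and Totik [3, Theorem 9.3.2] provides an absolute constant $C_2$ such that

$$\|B_d(f)-f\|_{L^1}\le C_2\big[\omega_\varphi^2(f,d^{-1/2})+d^{-1}\|f\|_{L^1}\big],\qquad f\in L^1.\tag{3.1}$$

**Proposition 3.1.** *Suppose that $\mathcal D_{\rho_X}<\infty$ and $\omega_\varphi^2(f_\rho^V,r)=O(r^{2s})$ with $0<s\le1$. Then, for a constant $C_3$ independent of $d$,*

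$$\mathcal E(q)-\mathcal E(f_\rho^V)\le C_3\mathcal D_{\rho_X}d^{-s}.\tag{3.2}$$

*Proof.* Being convex on $\mathbb R$, the loss $V$ has a finite Lipschitz constant $M$ on $[-1,1]$. The left side of (3.2) is therefore at most $M\mathcal D_{\rho_X}\|q-f_\rho^V\|_{L^1}$. This norm is $O(d^{-s})$ by (3.1). $\blacksquare$

### 3.2. Estimating $\mathcal S_{\mathbf z}$

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of $\mathbf z$.

**Lemma 3.1.** *For $T>0$, let $G_T$ be the set of vectors $g\in[0,1]^m$ with $\sum_{i=0}^m|g_i-g_{i+1}|\le T$, where $g_0=g_{m+1}=0$. Then*

$$\mathrm E\sup_{g\in G_T}\Big|\sum_{i=1}^m\varepsilon_ig_i\Big|\le\sqrt{2mT}.$$

*Proof.* Put $L=\lfloor\sqrt{2m/T}\rfloor$, and let $W_0$ be uniform on $\{0,\dots,L\}$ and independent of the signs. Set $W_i=W_{i-1}+\varepsilon_i$ if this number lies in $\{0,\dots,L\}$. Otherwise set $W_i=W_{i-1}$ and call step $i$ *blocked*.

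The transition matrix of this walk is symmetric, so every $W_i$ is uniform. Step $i$ is blocked exactly when $(W_{i-1},\varepsilon_i)$ equals $(0,-1)$ or $(L,1)$. Hence the number $N$ of blocked steps has mean $m/(L+1)$.

At every other step, $\varepsilon_i=W_i-W_{i-1}$. Summation by parts thus gives, for all $g\in G_T$,

$$\Big|\sum_{i=1}^m\varepsilon_ig_i\Big|\le N+\Big|\sum_{i=1}^m(W_i-W_{i-1})g_i\Big|=N+\Big|\sum_{i=0}^m\Big(W_i-\frac L2\Big)(g_i-g_{i+1})\Big|\le N+\frac{LT}2.$$

The last expression does not depend on $g$, and its mean is $m/(L+1)+LT/2\le\sqrt{2mT}$. $\blacksquare$

We combine this lemma with two textbook inequalities. Let $\mathcal G$ be a countable class of measurable functions $Z\to[0,1]$, and put $\Phi=\sup_{g\in\mathcal G}|\mathrm Eg-\frac1m\sum_ig(x_i,y_i)|$. Symmetrization [10, Lemma 2.3.1] and the bounded differences inequality [7] state, respectively, that

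$$\mathrm E\Phi\le\frac2m\,\mathrm E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\varepsilon_ig(x_i,y_i)\Big|,\qquad \operatorname{Prob}\Big\{\Phi>\mathrm E\Phi+\sqrt{\frac t{2m}}\Big\}\le e^{-t}\quad(t>0).\tag{3.3}$$

**Proposition 3.2.** *For every $t\ge1$, with confidence $1-e^{-t}$,*

$$2\mathcal S_{\mathbf z}\le15V(-1)\sqrt{td/m}.$$

*Proof.* Let $\mathcal G$ consist of the functions $g(x,y)=V(\pi(yp(x)))/V(-1)$, where $p\in\mathcal P^d$ has rational coefficients. Then $\mathcal S_{\mathbf z}=V(-1)\Phi$. Each $p$ has at most $d$ monotone pieces, and $V\circ\pi$ is monotone. So the $[0,1]$-valued functions $g(\cdot,-1)$ and $g(\cdot,1)$ each have total variation at most $d$.

Condition on $\mathbf z$, and order the sample first by label and then by increasing $x$. This does not change the law of the signs. For every $g\in\mathcal G$, the vector $(g(x_i,y_i))_{i=1}^m$ now lies in $G_{2d+3}$: each label contributes at most $d$, while the change of label and the two ends contribute at most $1$ each. By Lemma 3.1 and (3.3), with confidence $1-e^{-t}$,

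$$2\Phi\le4\sqrt{\frac{4d+6}m}+\sqrt{\frac{2t}m}\le(4\sqrt{10}+\sqrt2)\sqrt{\frac{td}m}\le15\sqrt{\frac{td}m}.\qquad\blacksquare$$

## 4. LEARNING RATE

We use the parameters of [9]:

$$\theta=\frac1{1+2\tau},\qquad C_1=\big[8(1+c_\tau^{-1/\tau})\big]^\tau,\qquad d_*=\Big(\frac m{(2C_1)^{1/(1-\theta)}}\Big)^\theta.$$

Thus $d_*=m^\theta/\kappa$, where $\kappa=(2C_1)^{\theta/(1-\theta)}=(2C_1)^{1/(2\tau)}>2$. In [9] the degree is set equal to $d_*$. Since a degree is a positive integer, we take $d_*\ge1$ and allow rounding in either direction. The case $d_*<1$ is covered in Remark 4.1.

**Theorem 4.1.** *Assume that $\rho_X$ satisfies condition $L_\tau$ with $\tau\ge1$, that $\mathcal D_{\rho_X}<\infty$, and that $\omega_\varphi^2(f_\rho^V,r)=O(r^{2s})$ with $0<s\le1$. Let $d_*\ge1$, $d\in\{\lfloor d_*\rfloor,\lceil d_*\rceil\}$ and $0<\lambda\le e^{-4d}$. Then for every $t\ge1$, with confidence $1-2e^{-t}$,*

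$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho^V)\le C\,t\,m^{-\frac s{1+2\tau}},\tag{4.1}$$

*where $C=15V(-1)+2(C_3\mathcal D_{\rho_X}+1)\kappa^s$.*

*Proof.* The left side of (4.1) never exceeds $V(-1)$, so we may assume $t\le m^\theta$. Note that $d_*/2\le d\le2d_*\le m^\theta$. From $m=2C_1m^\theta d_*^{2\tau}$ and $c_\tau C_1\ge8^\tau$ we get

$$\frac{c_\tau m}{(4d)^\tau}\ge\frac{2\cdot8^\tau m^\theta d_*^{2\tau}}{(8d_*)^\tau}\ge2m^\theta\ge d+t.$$

Hence (2.2) fails with probability at most $(d+1)e^{-d-t}\le e^{-t}$.

Since $12<e^{5/2}$, we have $\lambda(12e)^d\le e^{-d/2}\le d^{-1}\le d^{-s}$. Inserting this bound and Propositions 3.1 and 3.2 into (2.2) gives, with confidence $1-2e^{-t}$,

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho^V)\le(C_3\mathcal D_{\rho_X}+1)d^{-s}+15V(-1)\sqrt{td/m}.$$

Finally, $d^{-s}\le2\kappa^sm^{-s\theta}$, and $\sqrt{d/m}\le m^{-\tau\theta}\le m^{-s\theta}$ because $s\le1\le\tau$. $\blacksquare$

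**Remark 4.1.** Theorem 4.1 of [9] takes $\lambda=e^{-4d}$ and assumes in addition a variance condition and a lower bound on $m$ in terms of $t$. It asserts the bound $C_5\,t\,m^{-\gamma}$ with confidence $1-3e^{-t}$, where $\gamma$ is given by (1.2).

That assertion follows from (4.1), including its constant. Indeed, $\gamma\le s/(1+2\tau)$. The constant $C_3$ has the same meaning in both papers, and the constants of [9] satisfy

$$C_5\ge2C_4+4(C_3\mathcal D_{\rho_X}+1)\kappa^s,\qquad C_4\ge\tfrac{160}3V(-1).$$

Therefore $C\le C_5$. The exponent improves strictly when $2\tau-1<(2-\alpha)s$. For example, when $\tau=s=1$ and $\alpha=0$, the rate $m^{-1/6}$ becomes $m^{-1/3}$.

If $d_*<1$, then $m^\theta<\kappa$. In that case the trivial bound $V(-1)$ gives (4.1) with the constant $V(-1)\kappa^s$, whatever degree is used.

The rates for the misclassification error in [9, Corollary 4.1] now follow from the comparison argument of [2, 13], which we include for completeness.

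**Corollary 4.1.** *Under the assumptions of Theorem 4.1, for $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le\begin{cases}C\log(3/\delta)\,m^{-s\theta}&\text{if }V(u)=(1-u)_+,\\[2pt] C_V\sqrt{C\log(3/\delta)}\;m^{-s\theta/2}&\text{if }V''(0)\text{ exists},\end{cases}$$

*where $C_V$ depends only on $V$.*

*Proof.* Put $f=\pi(f_{\mathbf z,\lambda})$, $A=\{x:\operatorname{sgn}(f)(x)\ne f_c(x)\}$ and $c=-V'(0)$. The left side equals $\int_A|f_\rho|\,d\rho_X$. On $A$ we have $ff_\rho\le0$, so convexity gives

$$\mathrm E\big(V(yf(x))\mid x\big)\ge V(0)-cf(x)f_\rho(x)\ge V(0).$$

For the hinge loss, replacing $f$ by $f_c$ on $A$ lowers this conditional error by at least $|f_\rho|$. Hence $\int_A|f_\rho|\,d\rho_X\le\mathcal E(f)-\mathcal E(f_\rho^V)$.

If $V''(0)$ exists, choose $b\ge c/2$ such that $V(u)\le V(0)-cu+bu^2$ on $[-1,1]$. Replacing $f$ by $cf_\rho/(2b)$ on $A$ lowers the conditional error by at least $c^2f_\rho^2/(4b)$. By the Cauchy-Schwarz inequality,

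$$\int_A|f_\rho|\,d\rho_X\le\frac{2\sqrt b}{c}\sqrt{\mathcal E(f)-\mathcal E(f_\rho^V)}.$$

In both cases, apply Theorem 4.1 with $t=\log(3/\delta)$. $\blacksquare$
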